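# One Decision Rule Is Asymptotically Minimax for Every Test Distribution in Sparse Out-of-Distribution Detection over VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

An out-of-distribution (OOD) detector must learn where the OOD inputs lie and decide which inputs to flag, using a finite calibration set. We determine exactly how many OOD inputs must be missed under false discovery rate (FDR) control. There are $m$ calibration inputs and $n$ test inputs, each of the latter being OOD with probability $\pi\to0$. The candidate rejection regions have VC dimension at most $d$, where $d=o(m\pi)$ and $d\log(1/\pi)=o(n\pi)$. We construct a randomized branching Benjamini–Hochberg (b-BH) procedure with distribution-free FDR control. Given $\pi$, it is asymptotically minimax for the false positive rate (FPR) under every test distribution, even against rules that know that distribution. The minimax value is an explicit function of localized suprema of an empirical process, with no unspecified constant. The lower bound shows that any shortage of calibration inputs that arises by chance can conceal the same mass of real OOD inputs. For halfspaces in fixed dimension, we obtain sharp calibration thresholds of order $\pi^{-1}\log\log(1/\pi)$ for Gaussian test inputs and $\pi^{-1}\log(1/\pi)$ for test inputs uniform on a sphere.

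## 1. Introduction

A deployed classifier meets inputs unlike the in-distribution (ID) data on which it was trained. OOD detection aims to flag them (Hendrycks & Gimpel, 2017). Most detectors compute a score $s(\cdot)$ and declare an input OOD when it falls in a region

$$A=\{x:s(x)\le s^*\}. \tag{1}$$

Ma et al. (2024) asked for a provable way to make this decision. They apply a generalized Benjamini–Hochberg (g-BH) procedure to the test set, which controls the FDR. They also show that its FPR, the fraction of OOD inputs accepted, vanishes in a sparse generalized Gaussian model. That guarantee assumes a given score and exact p-values, whereas their algorithm trains the score and estimates the p-values. Ma et al. (2025) show that a small calibration set degrades its performance.

The score can be learned with the help of the test set (Blanchard et al., 2010), even under exact FDR control (Marandon et al., 2024). The VC guarantees in these works need $m\gg d/\pi^2$. They also give the same bound for all data distributions, although a user faces just one, and the test set reveals much about it. This leads to our question:

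> *For the test distribution at hand, what is the smallest FPR that can be guaranteed under FDR control, and can a single decision rule attain it for every test distribution?*

We answer both parts asymptotically, when $\pi\to0$, $d=o(m\pi)$ and $d\log(1/\pi)=o(n\pi)$. For a fixed class and the sparsity $\pi=n^{-\beta}$, $0<\beta<1$, of Ma et al. (2024), these conditions only require $m\pi\to\infty$. Our contributions are as follows.

(1) We propose the b-BH procedure, which controls the FDR in finite samples. Given $\pi$, it is asymptotically minimax for every test distribution and every quality level of the class. A version that does not use $\pi$ loses at most the FDR level $\alpha$ in FPR.

(2) We give an exact formula for the limiting minimax FPR. Localized empirical processes usually yield upper bounds up to constants. Here they also yield the lower bound, with constant one. The least favorable prior is built from the law of the region that overfits a sample the most.

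(3) We evaluate the formula for linear scores in fixed dimension. The sharp calibration threshold depends on the test distribution even in its order of growth.

Section 2 fixes notation. Section 3 presents the procedure, Section 4 its optimality, and Section 5 the examples. Related work is in Appendix A, proofs are in Appendices B and C, and the standard tools we cite are in Appendix D.

## 2. Preliminaries

### 2.1. Background

Let $P$ be the ID distribution on a feature space $\mathcal X$. We observe a calibration set of $m$ independent draws from $P$ and a test set $X_1,\dots,X_n$.

We are also given a class $\mathcal H$ of measurable subsets of $\mathcal X$, of VC dimension at most $d$, where $d\ge1$. A typical class consists of the regions (1) as the score ranges over a family, such as all linear combinations of several standard scores. To avoid measurability questions, we take $\mathcal H$ countable and break ties by a fixed enumeration.

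### 2.2. OOD Detection as Multiple Testing

Let $\mathcal N_0$ and $\mathcal N_1$ index the ID and OOD test inputs. A decision rule, possibly randomized, returns the set $\mathcal R\subseteq[n]$ of inputs declared OOD. As in Ma et al. (2024), ID is the positive class, so

$$\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal N_0|}{\max\{|\mathcal R|,1\}},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FPR}=\frac{|\mathcal N_1\setminus\mathcal R|}{\max\{|\mathcal N_1|,1\}}.$$

The level $\alpha\in(0,1)$ is fixed throughout.

### 2.3. BH Procedure

Given a score $s$ and a calibration set $\mathcal C$, the empirical p-value of $X_i$ is

$$p_i=\frac{1+|\{X\in\mathcal C:s(X)\le s(X_i)\}|}{|\mathcal C|+1}. \tag{2}$$

Applied to $N$ p-values at level $a$, the BH procedure rejects the $i^*$ smallest, where $i^*$ is the largest $i$ with $p_{(i)}\le ai/N$ (Benjamini & Hochberg, 1995). It rejects nothing if there is no such $i$.

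## 3. Branching BH Procedure

A region with many test inputs and few calibration inputs may contain OOD inputs, or it may have been missed by chance. Our procedure collects such regions in a set $W$. It then branches over the ways in which a good region could intersect $W$, and searches again within each branch. A small fresh sample selects among the results.

**Algorithm 1 (b-BH).** The inputs are $\mathcal H$, $\alpha$, an integer $5\le L\le\min\{m,n\}$, and the OOD proportion $\pi$.

1. **Split.** Divide the calibration set into $\mathcal C_1,\mathcal C_2,\mathcal C_3$ with $|\mathcal C_2|=|\mathcal C_3|=m':=\lfloor m/L\rfloor$. Let $\hat P_1,\hat P_2,\hat P_3$ be their empirical measures. Let $\hat M$ be the empirical measure of the first $\lfloor n/L\rfloor$ test inputs, and $\tilde M$ that of the remaining $n'$.

2. **Branch.** For each dyadic scale $\sigma\in[1/n,1]$, put $\mathcal H^\sigma=\{B\in\mathcal H:\hat M(B)\le\sigma\}$. Grow a tree of depth $L$ from the root $\emptyset$, as follows, at each node $W$.
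   - Take a maximal subfamily of $\mathcal H^\sigma$ whose members are more than $\sigma/(2L)$ apart in the distance $\hat M(W\cap(B\triangle B'))$.
   - Group the sets $B\in\mathcal H^\sigma$ by their nearest member of this subfamily and by $\lfloor L\hat M(B)/\sigma\rfloor$.
   - In each group, select a set $B$ minimizing $\hat P_1(B)$. Create the child $W\cup B$ and record the *candidate* $D=W\cap B$.

3. **Evaluate.** A candidate $D$ at scale $\sigma$ has gain $g(D)=\hat M(D)-\hat P_2(D)-\sigma/L$. Discard it if $g(D)\le0$. Otherwise its level is $a(D)=1-g(D)/\hat M(D)$.

4. **Choose.** The actions are the remaining candidates, "reject nothing" (gain 0, level 0) and "reject everything" (gain $\pi$, level 1). Draw an action from a distribution that maximizes the expected gain subject to the expected level being at most $\alpha$.

5. **Test.** If the action is a candidate $D$, apply BH at level $a(D)$ to the last $n'$ test inputs, using (2) with $s=-\mathbf 1_D$ and $\mathcal C=\mathcal C_3$.

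Step 2 creates few candidates, whatever the value of $\pi$.

**Proposition 3.1.** *Each scale produces at most $L^{CdL}$ candidates, where $C$ is an absolute constant. Two sets $B,B'$ in the same group at a node $W$ satisfy $\hat M(W\cap(B\triangle B'))\le\sigma/L$ and $|\hat M(B)-\hat M(B')|\le\sigma/L$.*

**Theorem 3.2.** *Suppose that, given $\mathcal N_1$ and the OOD inputs, the calibration inputs and the ID test inputs are i.i.d. from $P$. Then b-BH has $\mathrm{FDR}\le\alpha$, for every $P$, all OOD inputs and any supplied value of $\pi$.*

The proofs are in Appendices C.1 and B.1.

## 4. FPR Control of b-BH Procedure

### 4.1. Analytical Framework

We use the sparse mixture model of Donoho & Jin (2004), without parametric assumptions. Independently, each test input is OOD with probability $\pi$, and is then drawn from a distribution $Q$. The *test distribution* is

$$M=(1-\pi)P+\pi Q.$$

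The objects $m,\pi,\mathcal X,\mathcal H,d,P,Q,M$ may all depend on $n$. Write $\Lambda=m\pi$.

**Assumption 4.1.** As $n\to\infty$, we have $\pi\to0$, $d=o(\Lambda)$ and $d\log(1/\pi)=o(n\pi)$. The parameter $L$ tends to infinity slowly enough that $L^kd=o(\Lambda)$ and $L^kd\log(1/\pi)=o(n\pi)$ for every fixed $k$.

Such an $L$ exists whenever the first sentence holds.

We describe the quality of the class by a point $(u\pi,v)$ on the ROC curve of one of its regions. Fix $u\ge0$ and $v\in(0,1]$, and put $\mu=u+v$. For a tolerance $\eta>0$, define

$$\Theta(\eta)=\Big\{(P,Q):\ (1-\pi)P+\pi Q=M,\ \ \exists A\in\mathcal H:\ \Big|\tfrac{P(A)}{\pi}-u\Big|\le\eta,\ |Q(A)-v|\le\eta\Big\}.$$

All pairs in $\Theta(\eta)$ have the same test distribution $M$. Set

$$\mathrm{FPR}^*(\eta)=\inf_{\mathcal R}\ \sup_{\Theta(\eta)}\mathbb E[\mathrm{FPR}(\mathcal R)],\qquad \mathrm{FPR}_{\text{b-BH}}(\eta)=\sup_{\Theta(\eta)}\mathbb E[\mathrm{FPR}(\text{b-BH})].$$

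The infimum runs over rules that may know $M,\pi,u,v$ and need to satisfy $\mathrm{FDR}\le\alpha$ only on $\Theta(\eta)$. Empty suprema are zero.

The answer involves two quantities. For $0\le w\le\min\{c,1\}$, with the convention $0/0=0$, let

$$G(c,w)=\max\big\{t_1w+t_2:\ t_1,t_2\ge0,\ \ t_1+t_2\le1,\ \ t_1(1-w/c)+t_2\le\alpha\big\}. \tag{3}$$

This is the best power at FDR $\alpha$ obtained by randomizing among three actions: rejecting nothing, rejecting everything, and rejecting a region of test mass $c\pi$ that holds a fraction $w$ of the OOD inputs.

The function $G$ is nondecreasing in $w$ and nonincreasing in $c$. It is uniformly continuous for bounded $c$. Indeed, a violation $\varepsilon$ of the last constraint is repaired by multiplying $(t_1,t_2)$ by $\alpha/(\alpha+\varepsilon)$, and near $c=0$ we have $\alpha\le G\le\alpha+c$.

**Definition 4.2 (Chance Deficit).** Let $M_m$ be the empirical measure of $m$ independent draws from $M$. For a measurable set $T$, called the *core*, define

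$$\mathcal H_\eta(T)=\{B\in\mathcal H:\ M(T\setminus B)\le\eta\pi,\ |M(B)-\mu\pi|\le\eta\pi\},$$

$$Z_\eta(T)=\sup_{B\in\mathcal H_\eta(T)}\frac{\big(M(B)-M_m(B)\big)_+}{\pi},\qquad \Delta_\eta(T)=\mathbb E\,Z_\eta(T).$$

Write $c=M(T)/\pi$. A pair $(T,w)$ is *$\eta$-admissible* if

$$\mathcal H_\eta(T)\ne\emptyset,\qquad 0\le w\le\min\{c,v\},\qquad w+\Delta_\eta(T)\ge v-\eta.$$

Finally, let

$$\Phi(\eta)=\sup\{1-G(c,w):(T,w)\text{ is }\eta\text{-admissible}\}. \tag{4}$$

Admissibility says that chance alone can account for the OOD mass $v-w$ that lies in the good region but outside the core.

### 4.2. Exact Minimax FPR and Optimality of b-BH Procedure

**Theorem 4.3.** *Under Assumption 4.1, for every sequence of test distributions $M$ and all $u\ge0$ and $v\in(0,1]$,*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathrm{FPR}_{\text{b-BH}}(\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathrm{FPR}^*(\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\Phi(\eta).$$

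*The same holds along every subsequence. If the action "reject everything" is removed, the algorithm no longer takes $\pi$ as an input, still controls the FDR, and exceeds this limit by at most $\alpha$.*

We call the common limit the *minimax value* of $M$. Since b-BH does not use $M$, $u$ or $v$, it attains all these values simultaneously. The theorem combines the following two bounds.

**Theorem 4.4.** *Under Assumption 4.1, suppose that some $A\in\mathcal H$ satisfies $P(A)/\pi\to u$ and $Q(A)\to v$. Then, for each fixed $\eta>0$, b-BH has $\mathbb E[\mathrm{FPR}]\le\Phi(\eta)+o(1)$. Without the action "reject everything", the bound is $\Phi(\eta)+\alpha+o(1)$.*

**Theorem 4.5.** *Under Assumption 4.1, let $\eta_n\to0$ and let $(T,w)$ be a sequence of $\eta_n$-admissible pairs. Then, for each fixed $\eta>0$, $\mathrm{FPR}^*(\eta)\ge1-G(c,w)-o(1)$.*

The proofs are in Appendices B.2–B.4.

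Consider the model of Ma et al. (2024) with $\pi=n^{-\beta}$ and shift $(\lambda r\log n)^{1/\lambda}$, where $r>\beta$. Thresholding their statistic at $(\lambda r'\log n)^{1/\lambda}$ with $\beta<r'<r$ gives $(u,v)=(0,1)$. The next corollary therefore gives their consistency conclusion for b-BH, with empirical p-values and a learned region.

**Corollary 4.6.** *Under Assumption 4.1, suppose that $\mathcal H$ is nested or that $d\log(1/\pi)=o(\Lambda)$. If some $A\in\mathcal H$ has $P(A)=o(\pi)$ and $Q(A)\to1$, then the FPR of b-BH tends to zero in probability.*

The proof is in Appendix B.5. The main content of Theorem 4.3 lies in the window $d\ll m\pi\lesssim d\log(1/\pi)$, where the test distribution matters.

## 5. Examples

Let $\mathcal H$ be the class of closed halfspaces with rational coefficients in $\mathbb R^q$, with $q\ge2$ fixed. These are the regions of linear scores. Assumption 4.1 remains in force.

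### 5.1. Sharp Thresholds for Gaussian and Spherical Features

Put $I(u,v)=v-u\log(1+v/u)$, with $I(0,v)=v$.

**Proposition 5.1.** *Let*

$$\mathsf K=\begin{cases}\frac{q-1}{2}\log\log(1/\pi)&\text{if }M=N(0,I_q),\\[2pt] \log(1/\pi)&\text{if }M\text{ is uniform on the unit sphere},\end{cases}$$

*and suppose that $\mathsf K/(m\pi)\to\kappa\in[0,\infty]$. The minimax value is $1-\alpha$ if $\kappa>I(u,v)$, and is $1-G(u+v,v)$ if $\kappa<I(u,v)$.*

Thus $m=\mathsf K/(\pi I(u,v))$ is a sharp threshold, and it does not depend on $\alpha$. Below it, no rule improves in the worst case on rejecting everything with probability $\alpha$. Above it, b-BH attains the value that knowledge of the good region would guarantee. For $(u,v)=(0,1)$, the FPR drops from $1-\alpha$ to zero.

### 5.2. Harder Test Distributions

**Proposition 5.2.** *Let $(u,v)=(0,1)$, and let $y\in(0,1)$ satisfy $y<\liminf\lfloor q/2\rfloor\log(1/\pi)/(m\pi)$. Some sequence of test distributions has minimax value at least $(1-\alpha)y$.*

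So for the same class, no constant multiple of $\pi^{-1}\log(1/\pi)$ calibration inputs guarantees a vanishing FPR for all $M$. The proofs are in Appendices C.3 and C.4.

## 6. Conclusion

Under Assumption 4.1, the minimax FPR at a given test distribution is determined by its chance deficits, and one distribution-free rule attains it. The FDR guarantee holds in finite samples, while the optimality is asymptotic. We make no claim of computational efficiency and report no experiments. Efficient versions of the rule, and the regime in which $d$ is comparable to $m\pi$, remain open.

## Impact Statement

This work is theoretical. Its lower bound identifies calibration sizes at which an FDR guarantee gives little protection against missed OOD inputs.

## References

Abraham, K., Castillo, I., and Roquain, E. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 2024.

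Achlioptas, D. and Coja-Oghlan, A. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

Arias-Castro, E. and Chen, S. Distribution-free multiple testing. *Electronic Journal of Statistics*, 2017.

Bartlett, P. L., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Annals of Statistics*, 2005.

Bates, S., Candès, E., Lei, L., Romano, Y., and Sesia, M. Testing for outliers with conformal p-values. *Annals of Statistics*, 2023.

Benjamini, Y. and Hochberg, Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society B*, 1995.

Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

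Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.

Chatterjee, S. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 2004.

Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 2021.

Frieze, A. and Kannan, R. Quick approximation to matrices and applications. *Combinatorica*, 1999.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Hendrycks, D. and Gimpel, K. A baseline for detecting misclassified and out-of-distribution examples in neural networks. In *ICLR*, 2017.

Hennhöfer, O. and Preisach, C. Beyond validity: Statistical power limits in the joint discovery process of conformal anomaly detection. arXiv:2603.23205, 2026.

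Li, Y., Long, P. M., and Srinivasan, A. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

Ma, X., Zou, X., and Liu, W. A provable decision rule for out-of-distribution detection. In *ICML*, 2024.

Ma, X., Wu, J., and Liu, W. A closer look at generalized BH algorithm for out-of-distribution detection. In *ICML*, 2025.

Mansouri, F. and Ben-David, S. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.

Marandon, A., Lei, L., Mary, D., and Roquain, E. Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 2024.

Mary, D. and Roquain, E. Semi-supervised multiple testing. *Electronic Journal of Statistics*, 2022.

Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

Nie, Y. and Wu, Y. Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809, 2023.

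Rabinovich, M., Ramdas, A., Jordan, M. I., and Wainwright, M. J. Optimal rates and trade-offs in multiple testing. *Statistica Sinica*, 2020.

Talagrand, M. Are many small sets explicitly small? In *STOC*, 2010.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A. Related Work

**OOD Detection.** Bates et al. (2023) prove FDR control for BH with empirical p-values. For a fixed score, Mary & Roquain (2022) locate, up to constants, the calibration size needed to match BH with a known null. Hennhöfer & Preisach (2026) study how scoring and calibration jointly limit power.

The closest works are Blanchard et al. (2010) and Marandon et al. (2024), from which we take the idea of learning a region by contrasting calibration and test inputs. Their VC bounds have errors of order at least $\pi^{-1}\sqrt{d/\min\{m,n\}}$. Mansouri & Ben-David (2025) give nearly matching worst-case bounds for the related problem of positive-unlabeled classification. None of these works identifies the minimax FPR for a given test distribution.

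**FDR Control.** Arias-Castro & Chen (2017), Rabinovich et al. (2020) and Abraham et al. (2024) establish optimality results in sparse sequence models, where no region has to be learned. Nie & Wu (2023) show that optimal rules under an FDR constraint may randomize between operating points. Step 4 and (3) use this idea.

**Proof Techniques.** Localized suprema are a standard source of upper bounds (Bartlett et al., 2005). They can describe the risk of a particular estimator without describing the minimax risk (Chatterjee, 2014). Our lower bound draws on three known ideas:

- spread distributions, including the observation that a structure found inside a random set has a spread law (Talagrand, 2010; Frankston et al., 2021);
- the planting argument (Achlioptas & Coja-Oghlan, 2008), as used by Mossel et al. (2022);
- weak regularity (Frieze & Kannan, 1999).

The new steps are the branching search and the conversion of a chance deficit into a prior that hides the same OOD mass.

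## B. Proofs of the Main Results

### B.1. Proof of Theorem 3.2

*Proof.* Condition on $\mathcal N_1$, the OOD inputs, $\mathcal C_1$, $\mathcal C_2$, the first $\lfloor n/L\rfloor$ test inputs and the action. It suffices to bound the conditional FDR by the level of the action. This is immediate for the two trivial actions.

For a candidate $D$, let $N=m'\hat P_3(D)$. The p-values equal $(1+N)/(m'+1)$ in $D$ and $1$ outside $D$. Since $a(D)<1$, BH rejects exactly the tested inputs in $D$ if

$$\frac{1+N}{m'+1}\le a(D)\tilde M(D), \tag{5}$$

and rejects nothing otherwise. Let $V$ count the ID inputs in $D$ among the last $n'$ test inputs. Then

$$\mathrm{FDP}\le\frac{a(D)(m'+1)V}{n'(1+N)}.$$

If $P(D)=0$, then $V=0$ almost surely. Otherwise, $V$ and $N$ are independent binomials with $\mathbb EV\le n'P(D)$ and $\mathbb E[1/(1+N)]\le1/((m'+1)P(D))$. The conditional FDR is therefore at most $a(D)$. □

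### B.2. Proof of Theorem 4.4

*Proof.* "With high probability" means with probability tending to one. We repeatedly use $Q\le M/\pi$ and $P\le M/(1-\pi)$.

**Step 1: the estimated gains are realized.** Consider all sets $B$, $W\cap B$ and $W\cap(B\triangle B')$, where $B,B'\in\mathcal H$ and $W$ is a union of at most $L$ members of $\mathcal H$. By Lemma D.1, they form a class of VC dimension $O(dL^2)$. By Lemma D.2, with high probability every such set $S$ satisfies

$$|\hat M(S)-M(S)|\le L^{-4}(M(S)+\pi). \tag{6}$$

On this event, a candidate $D$ at a scale $\sigma\ge\pi/L$ has $M(D)\le2\sigma$, $P(D)\le4\sigma$ and $|\hat M(D)-M(D)|\le\sigma/L^2$.

Let $n'\tilde O(D)$ be the number of OOD inputs in $D$ among the last $n'$ test inputs. The candidates recorded in Step 2 of the algorithm depend only on $\mathcal C_1$ and $\hat M$. Given these, Bernstein's inequality shows that

$$\max\big\{|\hat P_2(D)-P(D)|,\ |\hat P_3(D)-P(D)|,\ |\tilde M(D)-M(D)|,\ |\tilde O(D)-\pi Q(D)|\big\}\le\sigma/L^2 \tag{7}$$

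fails with probability at most $8\exp(-c_0\min\{m',n'\}\sigma/L^4)$, where $c_0>0$ is absolute. Sum over the at most $L^{CdL}$ candidates per scale and over dyadic $\sigma\ge\pi/L$. By Assumption 4.1, (7) holds for all of them with high probability. We may also assume that $|\mathcal N_1|=(1+o(1))n\pi$ and $1/m'\le\sigma/L^2$ at these scales.

For such a candidate with $g(D)>0$, the left side of (5) is at most $\hat P_2(D)+3\sigma/L^2$. The right side is at least

$$a(D)\hat M(D)-2\sigma/L^2=\hat P_2(D)+\sigma/L-2\sigma/L^2.$$

Hence (5) holds, since $L\ge5$. Moreover,

$$\tilde O(D)\ge M(D)-P(D)-\sigma/L^2\ge g(D).$$

Candidates at smaller scales have gain below $\pi/L$. So on these events, every action of gain $g$ yields $1-\mathrm{FPR}\ge(1-o(1))g/\pi-1/L$.

Let $\Gamma$ be the optimal expected gain in Step 4 of the algorithm. It remains to show that, with high probability,

$$\Gamma/\pi\ge1-\Phi(\eta)-o(1). \tag{8}$$

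Removing "reject everything" lowers $\Gamma$ by at most $\alpha\pi$, because that action has probability at most $\alpha$. Thus (8) proves both assertions.

**Step 2: the branch that follows $A$.** Let $\sigma$ be the smallest dyadic scale with $\hat M(A)\le\sigma$. By (6), $\sigma$ is of order $\pi$. Starting from $W_0=\emptyset$, let $B_l$ be the set selected from the group of $A$ at $W_{l-1}$, and put $W_l=W_{l-1}\cup B_l$.

The sets $B_l\setminus W_{l-1}$, $l\le L$, are disjoint. Take the first $l$ with $Q(B_l\setminus W_{l-1})\le1/L$, and write $B=B_l$ and $W=W_{l-1}$. Proposition 3.1, (6) and the minimality of $B$ give

$$M(W\cap(A\triangle B))=o(\pi),\qquad M(B)=(\mu+o(1))\pi,\qquad \hat P_1(B)\le\hat P_1(A)=(u+o_{\mathbb P}(1))\pi. \tag{9}$$

Apply Lemma D.1 under $M(\cdot\mid A)$. It gives a deterministic family $\mathcal T$ of $\exp(O(dL^2\log L))=e^{o(\Lambda)}$ subsets of $A$ that approximates every possible $A\cap W$ within $M$-measure $\pi/L$.

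Let $T\in\mathcal T$ approximate the actual $A\cap W$. Put $c=M(T)/\pi$ and $w=\min\{Q(T),v\}$. Then $w\le c$, and $w=Q(T)+o(1)$ because $T\subseteq A$. By (9) and the choice of $l$, for large $n$,

$$B\in\mathcal H_\eta(T),\qquad Q(B)=w+o(1),\qquad M((W\cap B)\triangle T)=o(\pi). \tag{10}$$

**Step 3: the missed mass is a chance deficit.** Append $2m'$ fresh draws from $P$ to $\mathcal C_1$. Then replace each of the $m$ inputs, independently with probability $\pi$, by a fresh draw from $Q$. The result is an i.i.d. sample from $M$, with empirical measure $M_m$.

The fresh randomness is independent of $B$. The appended draws add $o_{\mathbb P}(\Lambda)$ inputs to $B$, and the replacements add at most $\Lambda(Q(B)+o_{\mathbb P}(1))$. By (9) and (10),

$$Z_\eta(T)\ge\frac{M(B)-M_m(B)}\pi\ge\mu-u-w-o_{\mathbb P}(1)=v-w-o_{\mathbb P}(1).$$

For each fixed $T'\in\mathcal T$, Lemma D.4 applies to $\Lambda Z_\eta(T')$ with $V=O(\Lambda)$. It gives

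$$\mathbb P\big(Z_\eta(T')>\Delta_\eta(T')+\eta/2\big)\le e^{-c_1\Lambda},$$

where $c_1>0$ depends only on $\eta$ and $\mu$. A union bound over $\mathcal T$ shows that $(T,w)$ is $\eta$-admissible with high probability. In that case $G(c,w)\ge1-\Phi(\eta)$.

Finally, $D=W\cap B$ is a candidate. By (6), (7) and (10), it has $\hat M(D)=(c+o(1))\pi$ and $g(D)=(w+o(1))\pi$. Mix it with the two trivial actions as in (3). Uniform continuity gives $\Gamma/\pi\ge G(c,w)-o(1)$. If $D$ was discarded, then $w=o(1)$ and the same bound follows from $\Gamma\ge\alpha\pi$. This proves (8). □

### B.3. Proof of Theorem 4.5

We need a large deviation bound with the exact exponent. It is proved in Appendix C.2.

**Lemma B.1.** *Fix constants $C,J,b$. Let $M(U)\le C\pi$, and let $\mathcal S$ be a countable class of VC dimension at most $Cd$. Define*

$$\Xi_U=\sup_h\Big\{m\int(1-e^{-h})\,dM-m\int h\,dM_m\Big\},$$

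*where $h=\sum_{j\le J}\lambda_j\mathbf 1_{S_j\cap U}$ with $\lambda_j\in[0,b]$ and $S_j\in\mathcal S$. If $d=o(\Lambda)$, then $\mathbb P(\Xi_U\ge t)\le e^{-t+o(\Lambda)}$, uniformly in $U$ and $t\in\mathbb R$.*

*Proof of Theorem 4.5.* Fix constants in the following order:

- an arbitrary $K>1$;
- $\gamma\in(0,1/2)$ with $3\gamma<\eta$, and $b=\log(1/\gamma)$;
- $\delta>0$ with $\sqrt K(2\mu\delta)^{1/4}\le1/(2K^2)$;
- $\varepsilon=\gamma\delta/(5(1+b))$.

Put $y=v-w$. We build a prior $\nu$ on a countable set of pairs $e=(B_e,f_e)$. Here $B_e\in\mathcal H_{\eta_n}(T)$, the function $f_e:\mathcal X\to[0,1-\gamma]$ vanishes outside $B_e\setminus T$, and $\int f_e\,dM=y'\pi$ for a number $y'$ that does not depend on $e$.

If $y\le\gamma$, use a single pair with $f_e=0$ and $y'=0$. Steps 1 and 3 are then unnecessary, and (14) below is trivial. Otherwise put $y'=(1-\gamma)^3y$.

**Step 1: a prior from overfitting.** Draw an auxiliary sample of size $m$ from $M$. Let $B$ attain $Z_{\eta_n}(T)$ within $1/\Lambda$, and put $F=B\setminus T$.

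Lemma D.4 gives $\operatorname{Var}Z_{\eta_n}(T)=O(1/\Lambda)$, and admissibility gives $\mathbb EZ_{\eta_n}(T)\ge y-\eta_n$. Lemma D.3, applied within $T$, gives $(M-M_m)(B\cap T)=o_{\mathbb P}(\pi)$. So with high probability

$$M(F)-M_m(F)\ge(1-\gamma)y\pi. \tag{11}$$

The deficit may be uneven within $F$, so we partition $F$ into cells on which it is even. Work on (11). Let $\omega=M+M_m$, so that $\omega(F)\le2M(F)=O(\pi)$. For a cell $S$, put $r_S=M_m(S)/\omega(S)$. Start with the single cell $F$. Whenever some $U\in\mathcal H$ satisfies

$$\sum_S|M_m(S\cap U)-r_S\,\omega(S\cap U)|>\varepsilon\pi,$$

split every cell by $U$.

The energy $\sum_Sr_S^2\omega(S)$ is at most $\omega(F)$. By Cauchy–Schwarz, each split raises it by at least

$$\sum_S(r_{S\cap U}-r_S)^2\omega(S\cap U)\ge(\varepsilon\pi)^2/\omega(F).$$

The process therefore stops after a bounded number of splits. There are at most $J=O(1)$ cells, and they belong to a deterministic class of VC dimension $O(d)$.

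Call $S$ *deficient* if $M_m(S)<M(S)$, and in that case put $\theta_S=M_m(S)/M(S)$. Define $f=1-\theta_S$ on each deficient cell and $f=0$ elsewhere. By (11), $\int f\,dM\ge(1-\gamma)y\pi$. Deficient cells have $r_S<1/2$ and $\theta_S=r_S/(1-r_S)$, so the stopping condition implies

$$\sum_{S\text{ deficient}}|M_m(S\cap U)-\theta_SM(S\cap U)|\le2\varepsilon\pi\qquad\text{for all }U\in\mathcal H. \tag{12}$$

Set $B_e=B$ and $f_e=y'\pi f/\int f\,dM$, so that $f_e\le(1-\gamma)^2f$. Let $\nu$ be the law of $e$ conditional on (11).

We now show that $\nu$ is spread. Let $\psi(x)=x+(1-x)\log(1-x)$ on $[0,1]$. This function is convex and increasing, with $\psi(0)=0$ and $x^2/2\le\psi(x)\le1$. Define the overlap

$$\tau(e,e')=m\int_{B_{e'}}\psi(f_e)\,dM=O(\Lambda).$$

Fix $e'$ and put $U=B_{e'}$. The function $h=-\log(1-(1-\gamma)f)\mathbf 1_U$ has the form allowed in Lemma B.1. By (12), $\int h\,dM_m\le\int h(1-f)\,dM+2\varepsilon b\pi$. Since $1-f\le1-(1-\gamma)f$, we obtain

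$$\Xi_U\ge m\int_U\psi((1-\gamma)f)\,dM-2\varepsilon b\Lambda\ge(1+\gamma)\tau(e,e')-2\varepsilon b\Lambda.$$

The last step uses $\psi(f_e)\le(1-\gamma)\psi((1-\gamma)f)$, which follows from convexity. Lemma B.1 now gives, uniformly in $e'$ and $t$,

$$\nu\{e:\tau(e,e')\ge t\}\le\exp\big(-(1+\gamma)t+2\varepsilon b\Lambda+o(\Lambda)\big). \tag{13}$$

**Step 2: the distributions.** Let $\phi_0=(w/c)\mathbf 1_T$, whose support is disjoint from that of $f_e$. Since $w+y'\le1$, there is $\zeta\in[0,\pi]$ with $1-\zeta=(1-\pi)/(1-(w+y')\pi)$. Define

$$\phi_e=\zeta+(1-\zeta)(\phi_0+f_e),\qquad dQ_e=\frac{\phi_e}{\pi}\,dM,\qquad dP_e=\frac{1-\phi_e}{1-\pi}\,dM.$$

We have $0\le\phi_e\le1$ and $\int\phi_e\,dM=\pi$. So $P_e$ and $Q_e$ are probability measures, and their test distribution is exactly $M$. Uniformly in $e$,

$$Q_e(B_e)=w+y'+o(1),\qquad P_e(B_e)/\pi=\mu-w-y'+o(1).$$

Because $0\le y-y'\le3\gamma<\eta$, all these pairs lie in $\Theta(\eta)$ for large $n$.

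Draw $e\sim\nu$ and generate the data from $(P_e,Q_e)$. The test inputs are i.i.d. from $M$, independently of $e$ and of the calibration set. Given $e$ and all inputs, the test inputs are OOD independently, with probabilities $\phi_e(X_i)$.

Replace the calibration set by a randomly ordered Poisson process $\Pi$ with intensity $\bar m(1-\phi_0-f_e)\,dM$, where $\bar m=(1+\gamma/2)m$. Given their number, its points are i.i.d. from $P_e$, and there are at least $m$ of them with high probability. Run any given rule on the first $m$, and reject nothing if there are fewer. This preserves FDR control and changes the expected FPR by $o(1)$.

**Step 3: the planted part cannot be located.** Let $\mathbb E_0$ refer to the intensity $\bar m(1-\phi_0)\,dM$, and $\mathbb E_e$ to the intensity indexed by $e$. The likelihood ratio of $\Pi$ restricted to a set $U$ is

$$\ell_e^U=\exp\Big(\bar m\int_Uf_e\,dM\Big)\prod_{X\in\Pi\cap U}(1-f_e(X)).$$

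Write $\ell_e=\ell_e^{\mathcal X}$ and $\ell=\sum_e\nu(e)\ell_e$. Under the mixture,

$$\mathbb P(\ell<e^{-\varepsilon\Lambda})=\mathbb E_0[\ell\,\mathbf 1\{\ell<e^{-\varepsilon\Lambda}\}]\le e^{-\varepsilon\Lambda}.$$

We have $\mathbb E_e\log\ell_e^U=\bar m\int_U\psi(f_e)\,dM$. The function $\log(1-f_e)$ is bounded by $b$ in absolute value and is constant on each of at most $J$ cells. Apply Lemma D.3 in each cell, conditionally on its Poisson count, whose mean is $O(\Lambda)$. This shows that

$$\mathbb E_e\sup_{U\in\mathcal H}|\log\ell_e^U-\mathbb E_e\log\ell_e^U|=O(\sqrt{d\Lambda})=o(\Lambda).$$

Hence, uniformly in $e$, the event

$$\mathcal E_e=\Big\{\log\ell_e^U\le\bar m\int_U\psi(f_e)\,dM+\varepsilon\Lambda\ \text{ for all }U\in\mathcal H\Big\}$$

has probability $1-o(1)$ given $e$.

The variable $\ell_{e'}$ depends only on the points in $U=B_{e'}$, and $\mathbb E_0\ell_{e'}=1$. With $x=\exp((1+\gamma/2)\tau(e,e')+\varepsilon\Lambda)$, it follows that

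$$\mathbb E_e[\ell_{e'}\mathbf 1_{\mathcal E_e}]\le\mathbb E_0\big[\ell_e^U\ell_{e'}\mathbf 1\{\ell_e^U\le x\}\big]\le x.$$

Draw $e'$ from the posterior $\nu(e')\ell_{e'}/\ell$, independently of $e$ given $\Pi$. The preceding bounds yield

$$\mathbb P(\tau(e,e')\ge\delta\Lambda)\le o(1)+\exp(2\varepsilon\Lambda)\sum_{e,e':\ \tau(e,e')\ge\delta\Lambda}\nu(e)\nu(e')\exp\big((1+\gamma/2)\tau(e,e')\big).$$

For each $e'$, split the range of $\tau$ into $O(\Lambda)$ unit intervals and apply (13). The last term is at most

$$\exp\big((2\varepsilon(1+b)-\gamma\delta/2+o(1))\Lambda\big),$$

which tends to zero by the choice of $\varepsilon$.

Let $\bar f=\mathbb E[f_e\mid\Pi]$. By Cauchy–Schwarz,

$$\int f_ef_{e'}\,dM\le\int_{B_{e'}}f_e\,dM\le\sqrt{2M(B_{e'})\tau(e,e')/m}.$$

Therefore

$$\mathbb E\int\bar f^2\,dM=\mathbb E\int f_ef_{e'}\,dM\le\big(\sqrt{2\mu\delta}+o(1)\big)\pi. \tag{14}$$

**Step 4: from location to FPR.** Let $\mathcal R$ be any rule with $\mathrm{FDR}\le\alpha$ on $\Theta(\eta)$. Let $\mathcal A$ be the event $|\mathcal R|\le Kn\pi$. Given $\Pi$, the test inputs and the rule's randomness are independent of $e$. Cauchy–Schwarz and (14) give

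$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i\in\mathcal R}f_e(X_i)\Big]=\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{i\in\mathcal R}\bar f(X_i)\Big]\le\sqrt{Kn\pi\cdot n\,\mathbb E\!\int\!\bar f^2dM}\le\Big(\frac1{2K^2}+o(1)\Big)n\pi.$$

Given $e$, the inputs and $\mathcal R$, the count $|\mathcal R\cap\mathcal N_1|$ has variance at most $|\mathcal R|$ and mean at most $\sum_{i\in\mathcal R}(\pi+\phi_0(X_i)+f_e(X_i))$. Define the excess

$$E=\Big(|\mathcal R\cap\mathcal N_1|-\frac wc\,|\{i\in\mathcal R:X_i\in T\}|\Big)_+.$$

Since $\pi\to0$ and $n\pi\to\infty$, we have $\mathbb E[E\mathbf 1_{\mathcal A}]\le n\pi/K^2$ for large $n$.

With high probability, $|\mathcal N_1|=(1+o(1))n\pi$ and $T$ holds $(c+o(1))n\pi$ test inputs. On this event there are three cases.

- If $|\mathcal R|\le n\pi/K$, then $1-\mathrm{FPR}\le1/K+o(1)$.
- If $n\pi/K<|\mathcal R|\le Kn\pi$, then $\mathrm{FDP}\ge1-w/c-KE/(n\pi)$ and $1-\mathrm{FPR}\le w+E/(n\pi)+o(1)$.
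- If $|\mathcal R|>Kn\pi$, then $\mathrm{FDP}\ge1-1/K-o(1)$.

Let $t_1$ and $t_2$ be the probabilities of the second and third cases. For large $n$, uniformly over rules,

$$t_1(1-w/c)+t_2\le\alpha+3/K,\qquad \mathbb E[1-\mathrm{FPR}]\le t_1w+t_2+3/K.$$

Multiplying $(t_1,t_2)$ by $\alpha/(\alpha+3/K)$ makes it feasible in (3). So the average of the expected FPR over the prior is at least $1-G(c,w)-3/(\alpha K)-3/K-o(1)$. The supremum over $\Theta(\eta)$ is at least this average, and $K$ is arbitrary. □

### B.4. Proof of Theorem 4.3

*Proof.* Theorems 4.4 and 4.5 hold along subsequences, with the same proofs. For bounded functions $a_n(\eta)$ that are nondecreasing in $\eta$, there are $n_1<n_2<\cdots$ with

$$a_{n_k}(1/k)\ge\lim_{\eta\downarrow0}\limsup_na_n(\eta)-1/k.$$

Apply this to $\mathrm{FPR}_{\text{b-BH}}$, choose nearly worst pairs in $\Theta(1/k)$, and use Theorem 4.4. The first limit in Theorem 4.3 is then at most the third.

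Apply it to $\Phi$, choose nearly optimal admissible pairs, and use Theorem 4.5. The third limit is then at most $\limsup_n\mathrm{FPR}^*(\eta)$ for every $\eta>0$. In both arguments, empty suprema make the inequality trivial.

Finally, Theorem 3.2 gives $\mathrm{FPR}^*(\eta)\le\mathrm{FPR}_{\text{b-BH}}(\eta)$, so the three limits agree. The assertion about the version without $\pi$ follows in the same way from the second part of Theorem 4.4. □

### B.5. Proof of Corollary 4.6

*Proof.* Here $\mu=v=1$. If $\mathcal H$ is nested, the union of $\mathcal H_\eta(\emptyset)$ has mass at most $(1+\eta)\pi$, and Lemma D.3 gives $\Delta_\eta(\emptyset)\to0$. If $d\log(1/\pi)=o(\Lambda)$, Lemma D.2 gives the same conclusion.

Since $\Delta_\eta(T)\le\Delta_\eta(\emptyset)$, admissible pairs satisfy $1-\eta-o(1)\le w\le c\le1+2\eta$. As $G(1,1)=1$, letting $\eta\downarrow0$ in Theorem 4.4 gives $\mathbb E[\mathrm{FPR}]\to0$. Markov's inequality completes the proof. □

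## C. Proofs of Propositions and Lemmas

### C.1. Proof of Proposition 3.1

*Proof.* By maximality, each set is within $\sigma/(2L)$ of its nearest member of the separated subfamily. The two inequalities follow from this and the grouping rule.

Every node has $\hat M(W)\le L\sigma$. If $\hat M(W)=0$, the subfamily has at most one member. Otherwise it is $1/(2L^2)$-separated under $\hat M(\cdot\mid W)$, and Lemma D.1 bounds its size by $(2CL^2)^d$. Each node thus has at most $(L+1)(2CL^2)^d$ children. The tree has depth $L$, and candidates correspond to its edges. □

### C.2. Proof of Lemma B.1

*Proof.* Since $\Xi_U\le C\Lambda$, we may assume $t\le C\Lambda$. For fixed $h\ge0$,

$$\mathbb E\,e^{-m\int h\,dM_m}=\Big(1-\int(1-e^{-h})\,dM\Big)^m\le e^{-m\int(1-e^{-h})\,dM}.$$

So the expression inside the supremum is at least $t$ with probability at most $e^{-t}$.

Let $\xi=\sqrt{d/\Lambda}\to0$. Replace each $S_j\cap U$ by a nearest member of a $\xi\pi$-net under $M$, and round each $\lambda_j$ down to a multiple of $\xi$. By Lemma D.1, this produces at most $\exp(O(d\log(1/\xi)))=e^{o(\Lambda)}$ functions $h'$. They satisfy

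$$m\int|h-h'|\,dM=O(\xi\Lambda),\qquad m\int(h'-h)\,dM_m\le Jb(\xi\Lambda+Y).$$

Here $Y$ is the supremum of $m(M_m-M)((S\triangle S')\cap U)$ over those $S,S'\in\mathcal S$ with $M((S\triangle S')\cap U)\le\xi\pi$.

Lemma D.3 gives $\mathbb EY=O(\xi\Lambda)$. Apply Lemma D.4 with $V=O(\xi\Lambda)$ and $x=\Lambda/\sqrt{\log(1/\xi)}$. For large $n$, we get $Y\le\mathbb EY+x=o(\Lambda)$ outside an event of probability at most $e^{-C\Lambda}$.

Outside that event, replacing $h$ by $h'$ lowers the expression by at most $o(\Lambda)$. A union bound gives $\mathbb P(\Xi_U\ge t)\le e^{-t+o(\Lambda)}+e^{-C\Lambda}$, which proves the lemma. □

### C.3. Proof of Proposition 5.1

*Proof.* Put $r=(\log(1/\pi))^{-1/2}$ in the Gaussian case and $r=\pi^{1/(q-1)}$ in the spherical case. Then $\mathsf K=(q-1)\log(1/r)$. Halfspaces of mass between $\mu\pi/2$ and $2\mu\pi$ have two properties.

(a) For each $\delta>0$ there is $C$ such that all but $\delta\pi$ of the mass of the halfspace lies within angle $Cr$ of its inner normal.

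(b) For each $C$, the halfspaces whose normals are within angle $Cr$ of a given direction have a union of mass $O(\pi)$.

On the sphere, both hold because the halfspaces cut out caps of angular radius of order $r$.

In the Gaussian case, write a halfspace in rotated coordinates as $\{x_1\ge t\}$. Here $t$ is of order $1/r$, and the possible values of $t$ differ by $O(r)$. The angle in (a) is at most $\|x_\perp\|/t$, and $x_\perp$ is a standard Gaussian vector independent of $x_1$. This proves (a).

The union in (b) lies in $\{|x_1|\ge t-C'r(1+\|x_\perp\|)\}$. The Gaussian hazard rate is at most $t+1$ on $(-\infty,t]$, so $\mathbb P(|x_1|\ge t-z)\le2\mathbb P(x_1\ge t)e^{(t+1)z}$ for $z\ge0$. Integrating over $x_\perp$ proves (b).

**Case 1: $\kappa<I(u,v)$.** Take $\eta_n\to0$ and $\eta_n$-admissible pairs. Pass to a subsequence along which $c$ converges.

Suppose that $\lim c>0$. Any two members of $\mathcal H_{\eta_n}(T)$ intersect in mass at least $(c-2\eta_n)\pi$. By (a), their normals are within angle $O(r)$. By (b) and Lemma D.3, $\Delta_{\eta_n}(T)\to0$. Hence $w\to v$. Since $c\le\mu+o(1)$, we get $G(c,w)\ge G(\mu,v)-o(1)$.

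Suppose instead that $c\to0$. Admissibility forces $\Delta_{\eta_n}(T)\ge v-o(1)$. Because $I(u,v)=\sup_{b>0}\{\mu(1-e^{-b})-bu\}$, we can choose $b>0$ and $\varepsilon\in(0,v)$ with

$$\mu(1-e^{-b})-b(u+\varepsilon)>\kappa.$$

Cover the directions by $O(r^{1-q})\le e^{(\kappa+o(1))\Lambda}$ caps of radius $r$. For each cap, apply Lemma B.1 with $U$ the union in (b) and $h=b\mathbf 1_B$. With high probability, every $B\in\mathcal H_{\eta_n}(\emptyset)$ has $M_m(B)>(u+\varepsilon)\pi$. Thus $\Delta_{\eta_n}(T)\le v-\varepsilon+o(1)$, a contradiction.

The minimax value is therefore at most $1-G(\mu,v)$. Taking for $T$ a halfspace of mass $(\mu+o(1))\pi$, with $w=\min\{c,v\}$, gives equality.

**Case 2: $\kappa>I(u,v)$.** Choose $e^{(1-o(1))\mathsf K}$ halfspaces $B_j$ of mass $(\mu+o(1))\pi$ whose normals are at least $r\log(1/r)$ apart. By (a), removing mass $o(\pi)$ from each leaves disjoint sets $S_j$.

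By Stirling's formula, each event $M_m(S_j)\le u\pi$ has probability at least $e^{-(I(u,v)+o(1))\Lambda}$. These events are pairwise negatively correlated, and the sum of their probabilities tends to infinity. By Chebyshev's inequality, the number that occur is $1+o_{\mathbb P}(1)$ times its mean.

Conditionally on the $j$th event, $M_m(B_j\setminus S_j)$ has mean $o(\pi)$. Markov's inequality then shows that, with high probability, some $j$ has $M_m(B_j)\le(u+o(1))\pi$.

So $\Delta_\eta(\emptyset)\ge v-o(1)$, and $(\emptyset,0)$ is eventually $\eta$-admissible for each fixed $\eta$. Since $G(0,0)=\alpha$ is the minimum of $G$, the minimax value is $1-\alpha$. □

### C.4. Proof of Proposition 5.2

*Proof.* Let $k=\lfloor q/2\rfloor$ and work in the first $2k$ coordinates. Put $p_i=(i,i^2,\dots,i^{2k})$, $N=\lfloor k(1-\pi)/(y\pi)\rfloor$ and $z=(0,\dots,0,-N^{2k})$. Let $M$ give mass $y\pi/k$ to each of $p_1,\dots,p_N$, mass $(1-y)\pi$ to $z$, and the remaining mass to $p_0$.

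For a $k$-element set $S\subseteq[N]$, the coefficients of $\prod_{i\in S}(t-i)^2$ define an affine function. It vanishes at $p_i$ for $i\in S$, is positive at every other $p_i$, and is nonpositive at $z$. The halfspace on which it is nonpositive therefore has mass $\pi$.

The expected number of points among $p_1,\dots,p_N$ missed by $m$ draws is $N(1-y\pi/k)^m$, which tends to infinity by the condition on $y$. By negative correlation and Chebyshev's inequality, at least $k$ are missed with high probability.

Since $M_m(\{z\})=M(\{z\})+o_{\mathbb P}(\pi)$, we get $\Delta_\eta(\{z\})\ge y-o(1)$. So $(\{z\},1-y)$ is eventually $\eta$-admissible. Finally, $1-G(1-y,1-y)=(1-\alpha)y$. □

## D. Some Known Results

Below, $\mathcal S$ is a countable class of VC dimension at most $d$, $M$ is a probability measure, and $M_N$ is the empirical measure of $N$ independent draws from $M$. The constant $C$ is absolute.

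**Lemma D.1** (Blumer et al., 1989; Haussler, 1995). *The sets obtained by applying a fixed Boolean formula to $k$ members of $\mathcal S$ form a class of VC dimension at most $Cdk\log(k+1)$. For $0<\varepsilon\le1$, a subfamily of $\mathcal S$ whose distinct members satisfy $M(S\triangle S')\ge\varepsilon$ has at most $(C/\varepsilon)^d$ members.*

**Lemma D.2** (Li et al., 2001). *Let $\xi,\pi,\delta\in(0,1/2)$ and $N\ge C(d\log(1/\pi)+\log(1/\delta))/(\xi^2\pi)$. With probability at least $1-\delta$, every $S\in\mathcal S$ satisfies $|M_N(S)-M(S)|\le\xi(M(S)+\pi)$.*

**Lemma D.3** (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). *For every measurable set $U$,*

$$\mathbb E\sup_{S\in\mathcal S}|(M_N-M)(S\cap U)|\le C\sqrt{d\,M(U)/N}.$$

**Lemma D.4** (Bousquet, 2002; Boucheron et al., 2013, Chapters 11–12). *Let $Y=\sup_f\sum_{i\le N}f(X_i)$, where the $X_i$ are i.i.d. and $f$ ranges over a countable class of centered functions with $|f|\le1$. If $V\ge N\sup_f\operatorname{Var}f(X_1)+2\mathbb EY$, then $\operatorname{Var}Y\le V$ and, for all $x>0$,*

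$$\mathbb P(Y\ge\mathbb EY+x)\le\exp\Big(-\frac x2\log\Big(1+\frac xV\Big)\Big).$$
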